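# The Exact Price of Right of Way in Non-hybrid Collision-free Containment Control of Fully Actuated Agents Under Unbounded FDI Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collision avoidance in multi-agent systems (MASs) is often organized by priority: each agent yields to those ranked above it and ignores the rest. This letter determines what a fixed hierarchy of this kind costs. Consider any closed loop with positions in $\mathbb R^n$, $n\ge2$, described by differential equations that may be discontinuous but have no hybrid jumps. Suppose that, from all well-separated starts, it keeps $N$ strictly ranked followers at least $d_s$ apart. We prove that, from all sufficiently separated starts, it must keep the top two followers $2^{N-2}d_s$ apart. Its uniform ultimate containment error is at least $(2^{N-1}-1)d_s$ minus the lower limit of the inradius of the leaders' hull. For general priority levels and pairwise safe distances, a longest-path recursion gives the corresponding constants. They are sharp for fully actuated followers. With exactly these margins, a level-by-level control barrier function (CBF) quadratic program (QP) for first- or second-order followers is always feasible, whatever false data injection (FDI) corrupts its nominal input. For first-order followers with a single top-ranked member, each reachable from every leader, a barrier controller approaches the optimal containment error under observer and actuator attacks of arbitrary growth.

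## I. Introduction

Containment control asks a team of followers to enter the region spanned by its leaders. Vehicles must do so without colliding, even when their control channels carry false data. Wang, Rajabinezhad, Panagou and Zuo [1] combined these requirements in the safety-aware and attack-resilient (SAAR) control problem. Their safety mechanism is sequential. Follower $N$ keeps its input, follower $N-1$ solves a QP to avoid follower $N$, and so on down to follower $1$. This needs one pass and no negotiation. The guarantee in [1] presupposes, however, that every QP is feasible and that its correction is bounded. A later treatment of exponentially unbounded attacks is also conditional on feasibility [2].

Two lines of work bear on this gap. The first studies CBF safety filters [3], including the feasibility of centralized and decentralized programs [4], feasibility certificates and responsibility allocation [5], and priority-based filtering [6]. The second is prioritized planning [7], which is complete in suitably structured environments [8] but computes whole trajectories. For a single robot under feedback, it is customary to assume that the gaps between obstacles exceed the robot's diameter [9]. In a hierarchy, the obstacles are themselves controlled agents. To our knowledge, earlier work does not determine how much room they must leave, or whether any amount makes the sequential QPs feasible for all nominal inputs.

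This letter answers both questions for every fixed hierarchy of priority levels. Its contributions are the following.

- **Necessary margins.** Every prioritized closed loop given by differential equations, if safe from all well-separated starts, maintains explicit margins from sufficiently separated starts (Theorem 1). The dynamics are arbitrary. For a strict ranking and a common safe distance, the margins double with each rank.
- **An always-feasible filter.** For fully actuated followers of order one or two, the same margins make a prioritized CBF-QP feasible at every state (Theorem 2). The key step is an extension theorem for monotone inequalities whose constants are longest path lengths (Lemma 3).
- **The optimal containment error.** For fully actuated first-order followers with one top-ranked member, each reachable from every leader, we find the infimal uniform ultimate bound in this class of closed loops (Theorem 3). The attacks need no growth envelope, and the actuator attack may enter after the safety mechanism.

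Several tools are borrowed. Collinear chains were used to detect topology in hard-sphere configuration spaces in [10], and the obstruction is related to Lamport's Buridan principle [11]. Lemma 3 is modeled on the extension theorems of Minty [12] and Debrunner and Flor [13], and one flow in its proof is the reactive current of transition path theory [14]. Theorem 3 uses ideas from funnel control [15], [16] and Lyapunov-like barriers [17].

## II. Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\mathbb R^n$ with $n\ge2$, and $[s]_+=\max\{s,0\}$. The followers $\mathscr F=\{1,\dots,N\}$, $N\ge2$, have positions $x_i\in\mathbb R^n$. Safety means $\|x_i-x_j\|\ge d_{ij}$ for $i\ne j$, where $d_{ij}=d_{ji}>0$ are given. Positions are *$\Lambda$-separated* if all their pairwise distances are at least $\Lambda$.

The leaders $r\in\mathscr L$ follow locally Lipschitz trajectories, such as those of $\dot x_r=Sx_r$ in [1]. For $X=(x_r)_{r\in\mathscr L}$ and $c\in\mathbb R^n$, define
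$$\mu(X,c)=\min_{e\in\mathbb S}\max_{r\in\mathscr L}e^\top(x_r-c),\qquad \nu(X)=\max_c\mu(X,c).$$
Then $\nu(X)\ge0$ is the inradius of the convex hull $\mathrm{Co}(X)$, and
$$\operatorname{dist}(x,\mathrm{Co}(X))=[-\mu(X,x)]_+.\tag{1}$$
The function $\mu$ is concave and 1-Lipschitz in $c$. Both $\mu$ and $\nu$ are 1-Lipschitz in $X$ for the norm $\max_r\|x_r\|$. We abbreviate $\nu(t)=\nu(X(t))$.

The followers are partitioned into *levels* $C_1,\dots,C_L$ of sizes $N_1,\dots,N_L$, listed by increasing priority. Members of one level may cooperate. Put $F_\ell=C_\ell\cup\dots\cup C_L$. The *sequential* hierarchy of [1] has $C_i=\{i\}$.

**Definition 1 (Margins and radii).** A *chain* of level $\ell$ from $j$ to $a_m$ is a sequence $(j,a_1,\dots,a_m)$ of distinct followers with $m\ge1$, $j\in F_{\ell+1}$ and all $a_s\in C_\ell$. Appending some $k\in F_{\ell+1}\setminus\{j\}$ gives a *bridge* of level $\ell$ from $j$ to $k$. The *margins* are
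$$D_{jk}=\max\big(\{d_{jk}\}\cup\{|\pi|:\pi\text{ is a bridge from }j\text{ to }k\}\big),\tag{2}$$
where $|\pi|$ is the sum of the margins of consecutive pairs in $\pi$. Each such pair has a member below both $j$ and $k$, so (2) is a recursion from the bottom level upward. If $C_L=\{N\}$, the *radii* are defined from the top downward by $R_N=0$ and
$$R_a=\max\{R_j+|\pi|:\pi\text{ is a chain from some }j\text{ to }a\},\qquad \rho=\max_aR_a.\tag{3}$$

Suppose that all $d_{ij}=d_s$, and let $\ell$ be the lower of the levels of $i$ and $j$. Induction gives
$$D_{ij}=d_s\prod_{k<\ell}(N_k+1),\qquad \rho=d_s\Big(\prod_{k<L}(N_k+1)-1\Big).\tag{4}$$
In the sequential case, $D_{ij}=2^{\min\{i,j\}-1}d_s$ and $\rho=(2^{N-1}-1)d_s$.

**Definition 2 (Prioritized closed loop).** Fix the leader trajectories and the attack signals. Level $\ell$ has a state $z_\ell\in\mathbb R^{p_\ell}$, made up of its members' positions and any other plant or controller variables. Given a motion of the higher levels, it obeys
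$$\dot z_\ell=f_\ell(t,z_\ell),\qquad z_\ell(0)=\iota_\ell\big((x_a(0))_{a\in C_\ell}\big).\tag{5}$$
Here $f_\ell$ is measurable and locally bounded on a relatively open subset of $[0,\infty)\times\mathbb R^{p_\ell}$, and $\iota_\ell$ is continuous. Both may depend in any way on the motion of the higher levels, but neither depends on the lower levels. Solutions are understood in the sense of Filippov [18].

The closed loop is *$\Lambda$-safe* if, for all $\Lambda$-separated initial positions, the initial states lie in these domains and every maximal solution exists on $[0,\infty)$ and is safe.

**Remark 1.** If $f_\ell$ is continuous in $z_\ell$, Filippov solutions are ordinary solutions. Definition 2 allows underactuation, adaptation, singular gains and knowledge of the future of the higher levels. Observers that do not depend on follower positions count as given signals. The definition does not cover sampled or hysteretic logic, discontinuous initialization, or changing priorities.

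The next three assumptions are used only for controller design.

**Assumption 1.** For a common $q\in\{1,2\}$, the followers obey $x_i^{(q)}=A_i\mathbf x_i+B_iu_i$ with $B_i$ invertible. Here $\mathbf x_i=x_i$ if $q=1$, and $\mathbf x_i=(x_i,\dot x_i)$ if $q=2$.

**Assumption 2.** All attack signals are measurable and bounded on bounded time intervals.

**Assumption 3.** In the communication digraph $\mathscr G$, whose leaders have no incoming edges, every leader has a directed path to every follower.

**Definition 3 (Prioritized SAAR problem).** A number $U\ge0$ is *achievable* if there are a controller and a $\Lambda>0$ for which the following hold under each attack satisfying Assumption 2.

1. The closed loop is prioritized and $\Lambda$-safe.
2. For every bounded set of $\Lambda$-separated initial positions, there is a $T$ such that all motions from that set satisfy $\max_i\operatorname{dist}(x_i(t),\mathrm{Co}(X(t)))\le U$ for $t\ge T$.

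The problem is to find the infimum $U^\star$ of the achievable numbers.

The distance in Definition 3 is at most the norm of the containment error $e_c$ of [1]. Our lower bound therefore applies to $e_c$ as well.

## III. Main Results of Prioritized SAAR Controller Design

### A. The margins are necessary

The first lemma replaces a set of possibly nonunique solutions by a continuous family.

**Lemma 1.** Let $f$ be as in (5), and let $Z$ be a compact set of initial states from which all maximal solutions exist on $[0,\infty)$. For any $T,\eta>0$, there is a continuous map $y$ on $Z\times[0,T]$ with $y(z,0)=z$ such that each curve $y(z,\cdot)$ is uniformly within $\eta$ of some solution starting in $Z$.

***Proof:*** We use two standard facts [18, §§7–8]. First, the solutions starting in $Z$ form a compact subset of $C([0,T])$. Second, if $f$ is bounded and $f^k(t,z)$ is the average of $f(t,\cdot)$ over the ball of radius $1/k$ about $z$, then every uniform limit of solutions of $\dot z=f^k$, as $k\to\infty$, is a Filippov solution of $\dot z=f$.

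By the first fact, the graphs of the solutions from $Z$ on $[0,T]$ form a compact subset of the domain. Set $f=0$ outside a compact neighborhood of this subset within the domain. This makes $f$ bounded and does not change the set of solutions from $Z$ on $[0,T]$.

Each $f^k$ is now Lipschitz in $z$, so its flow $y^k$ is continuous. By the Arzelà–Ascoli theorem and the second fact, any sequence $y^k(z_k,\cdot)$ with $z_k\in Z$ and $k\to\infty$ has a subsequence converging uniformly to a solution from $Z$. Hence $y=y^k$ works for large $k$. ∎

**Lemma 2.** Let $E:\mathbb S^m\times[0,T]\to\mathbb S^{m+1}$ be continuous, with $E(\theta,0)=(\theta,g(\theta))$ for a map $g$ that is not onto $\mathbb S$. Then all $m+1$ components of $E(\theta,T)$ coincide for some $\theta$.

***Proof:*** The map $g$ is homotopic to a constant $e$, so $E(\cdot,T)$ is homotopic to $\theta\mapsto(\theta,e)$. The diagonal $\{(v,\dots,v):v\in\mathbb S\}$ is a closed submanifold of complementary dimension. The map $\theta\mapsto(\theta,e)$ meets it transversally in exactly one point. If $E(\cdot,T)$ missed the diagonal, so would a close smooth approximation. This would contradict the homotopy invariance of the mod 2 intersection number [19, Ch. 2]. ∎

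**Theorem 1.** Every $\Lambda$-safe prioritized closed loop, in the sense of Definition 2, has the following properties.

(a) Each motion with $2^N\Lambda$-separated initial positions satisfies $\|x_i(t)-x_j(t)\|\ge D_{ij}$ for all $i\ne j$ and $t\ge0$.

(b) If $C_L=\{N\}$, then for every $T>0$,
$$\sup\ \max_i\operatorname{dist}(x_i(T),\mathrm{Co}(X(T)))\ge\rho-\nu(T).$$
The supremum is over motions whose initial positions are $\Lambda$-separated and have norm at most $2^N\Lambda$.

***Proof:*** Put $\Lambda_\ell=2^{N_1+\dots+N_{\ell-1}}\Lambda$. Call a motion of $F_\ell$ *spread* if its initial positions are $\Lambda_\ell$-separated.

*Step 1: Adding a level.* Take a spread motion of $F_{\ell+1}$, a follower $j\in F_{\ell+1}$, and an ordering $a_1,\dots,a_{N_\ell}$ of $C_\ell$. For unit vectors $\theta_p$, set
$$x_{a_s}(0)=x_j(0)+\Lambda_\ell\sum_{p=1}^{s}2^{p-1}\theta_p.\tag{6}$$
These points and $x_j(0)$ are $\Lambda_\ell$-separated, because $2^{s-1}-\sum_{p<s}2^{p-1}=1$. They lie within $\Lambda_{\ell+1}-\Lambda_\ell$ of $x_j(0)$, so they are at least $\Lambda_\ell$ from the other members of $F_{\ell+1}$. Every resulting motion of $F_\ell$ is therefore spread. The motion of $F_{\ell+1}$ does not depend on the $\theta_p$.

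*Step 2: Proof of (a).* We prove the following statement by induction on $\ell$.

$(H_\ell)$: Along every spread motion of $F_\ell$, the distance between distinct $j,k\in F_\ell$ is at least $d_{jk}$, and at least $|\pi|$ for every bridge $\pi$ from $j$ to $k$ of level below $\ell$.

In particular, $(H_\ell)$ gives distance at least $D_{jk}$ when $j$ or $k$ lies in $C_\ell$. These statements together thus imply (a).

Statement $(H_1)$ is safety. Assume $(H_\ell)$, and fix a spread motion of $F_{\ell+1}$ and a time $T>0$. By Step 1 the motion extends to a spread motion of $F_\ell$, so only bridges of level exactly $\ell$ remain to be treated.

Let $\pi=(j,a_1,\dots,a_m,k)$ be such a bridge. Use (6) with $\theta=(\theta_1,\dots,\theta_m)$ ranging over $\mathbb S^m$ and the other $\theta_p$ fixed. Apply Lemma 1 to the resulting compact set of initial states, with $2\eta<\min d_{ij}$. Let $y_s(\theta,t)$ be the component of $y$ that corresponds to the position of $a_s$, and put $y_0=x_j$ and $y_{m+1}=x_k$.

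By $(H_\ell)$, each $\|y_s-y_{s-1}\|$ is at least the margin of the corresponding pair minus $2\eta$, and hence positive. So
$$E(\theta,t)=\Big(\frac{y_s-y_{s-1}}{\|y_s-y_{s-1}\|}\Big)_{s=1}^{m+1}\tag{7}$$
is continuous. At $t=0$ its first $m$ components equal $\theta$. The last has positive inner product with $x_k(0)-x_j(0)$, since $\|y_m(\theta,0)-x_j(0)\|<\Lambda_{\ell+1}$.

By Lemma 2, for some $\theta$ all the steps $y_s-y_{s-1}$ point in the same direction at time $T$. Their lengths then add, which gives
$$\|x_k(T)-x_j(T)\|\ge|\pi|-2(m+1)\eta.$$
The left side does not depend on $\theta$ or $\eta$. Letting $\eta\to0$ proves $(H_{\ell+1})$, with $t=0$ covered by continuity.

*Step 3: Proof of (b).* Fix a motion of follower $N$ with $x_N(0)=0$. Let $e\in\mathbb S$ attain the minimum in $\mu(X(T),x_N(T))$. We claim that, for every $a\in C_\ell$ and $\varepsilon>0$, repeated use of Step 1 extends this motion to a spread motion of $F_\ell$ with
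$$e^\top(x_a(T)-x_N(T))\ge R_a-\varepsilon.\tag{8}$$

This is trivial for $a=N$, and we proceed downward through the levels. Choose a chain $\pi=(j,a_1,\dots,a_m)$ with $a_m=a$ and $R_a=R_j+|\pi|$. Take a motion satisfying (8) for $j$ with $\varepsilon/2$, and extend it to $F_{\ell+1}$ by Step 1.

Repeat Step 2 with the last component of (7) replaced by the constant $e$. For some $\theta$, all $m$ steps point along $e$ at time $T$. The nearby true solution then satisfies
$$e^\top(x_a(T)-x_j(T))\ge|\pi|-(2m+1)\eta.$$
Taking $\eta$ small proves (8).

Now choose $a$ with $R_a=\rho$, and add any remaining levels by Step 1. All initial positions have norm at most $\sum_{\ell<L}(\Lambda_{\ell+1}-\Lambda_\ell)\le2^N\Lambda$. Moreover,
$$\mu(X(T),x_a(T))\le\mu(X(T),x_N(T))-e^\top(x_a(T)-x_N(T))\le\nu(T)-\rho+\varepsilon.$$
Equation (1) completes the proof. ∎

**Remark 2.** A common margin $d_s$ already fails for three followers without attacks. In the scheme of [1], take $A_i=0$, $B_i=Q_i=U_i=I$ and $S=-I$. Start the leaders, the observers and follower 3 at the origin, where they remain. Let $x_1(0)=\Lambda e$ and $x_2(0)=2\Lambda e$, with $e\in\mathbb S$ and any $\Lambda>d_s$.

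All nominal inputs and constraint normals are parallel to $e$, so the motion stays on a line. Follower 2 ignores follower 1 and comes closer than $2d_s$ to follower 3 in finite time. Follower 1 is trapped between them, and its QP must become infeasible. Feasibility thus does not follow from the hypotheses of [1, Theorem 1].

**Remark 3.** The regularity in Definition 2 cannot simply be dropped. Suppose that single integrators start $3d_s$-separated and plan open-loop paths in order of priority. Followers $1,\dots,N-1$ leave in turn, each to a point far beyond all higher-ranked plans. Followers $N,\dots,1$ then move in turn to the sites of a lattice of spacing $3d_s$ that are nearest a fixed target. Each move only has to avoid stationary disjoint balls, and the final radius is $O(N^{1/n}d_s)$. For large $N$, Theorem 1 shows that no closed loop of the form (5) can match this.

### B. The margins are sufficient

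The filter is built on the inequalities
$$(x_a-x_b)^\top(w_a-w_b)\ge D_{ab}\|x_a-x_b\|.\tag{9}$$
The next lemma shows that a solution of (9) on the higher levels always extends to the level below.

**Lemma 3.** Let $\ell<L$, $C=C_\ell$ and $J=F_{\ell+1}$. In this lemma, let $D_{ab}=D_{ba}>0$ and $R_a\ge0$ be any numbers on $C\cup J$ such that, with lengths computed from these $D_{ab}$,

- $D_{jk}\ge|\pi|$ for every bridge $\pi$ of level $\ell$ from $j$ to $k$;
- $R_a\ge R_j+|\pi|$ for every chain $\pi$ of level $\ell$ from $j$ to $a$.

Let $o$ and $x_a$, $a\in C\cup J$, be arbitrary points. Suppose that $(w_j)_{j\in J}$ satisfies (9) on $J$ and $\|w_j-o\|\le R_j$. Then there is $(w_a)_{a\in C}$ with $\|w_a-o\|\le R_a$ such that (9) holds on $C\cup J$.

***Proof:*** By translating $w$, assume $o=0$. Let $\mathcal E$ be the set of unordered pairs in $C\cup J$ that meet $C$, and define
$$\Phi(\lambda,w)=\sum_{\{a,b\}\in\mathcal E}\lambda_{ab}\big[(x_a-x_b)^\top(w_a-w_b)-D_{ab}\|x_a-x_b\|\big].$$
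Let $\lambda$ range over the probability simplex on $\mathcal E$, and $(w_a)_{a\in C}$ over the product of the balls $\|w_a\|\le R_a$. We must show that $\max_w\min_\lambda\Phi\ge0$. By the minimax theorem, it suffices to show $\max_w\Phi(\lambda,w)\ge0$ for each $\lambda$. By continuity, we may assume that $\lambda$ is positive on $\mathcal E$. Put $\lambda_{jk}=0$ for $j,k\in J$.

*Step 1: Harmonic decomposition.* Regard $\lambda$ as a set of conductances, with Laplacian $(\Delta f)(a)=\sum_{b\ne a}\lambda_{ab}(f(a)-f(b))$. Define functions on $C\cup J$ as follows.

- For $j\in J$, let $h_j$ equal the indicator of $j$ on $J$ and satisfy $\Delta h_j=0$ on $C$.
- For $i\in C$, let $g_i$ vanish on $J$, with $\Delta g_i$ equal to the indicator of $i$ on $C$.

By the maximum principle these functions exist and are unique. They satisfy $g_i\ge0$, $\sum_jh_j=1$, and $h_j>0$ on $C$. With $y_i=(\Delta x)(i)\in\mathbb R^n$, uniqueness also gives
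$$x_a=\sum_{j\in J}h_j(a)x_j+\sum_{i\in C}g_i(a)y_i.$$
Define flows, antisymmetric in $(a,b)$, by
$$I^{jk}_{ab}=\lambda_{ab}\big(h_j(a)h_k(b)-h_k(a)h_j(b)\big),\qquad G^i_{ab}=\lambda_{ab}\big(g_i(a)-g_i(b)\big).$$
We have $\sum_kI^{jk}_{ab}=\lambda_{ab}(h_j(a)-h_j(b))$ and $I^{kj}=-I^{jk}$. Therefore
$$\lambda_{ab}(x_a-x_b)=\sum_{j<k\text{ in }J}I^{jk}_{ab}\,(x_j-x_k)+\sum_{i\in C}G^i_{ab}\,y_i.\tag{10}$$

*Step 2: Path decomposition.* The flow $I^{jk}$ is conserved on $C$, because $h_j$ and $h_k$ are harmonic there. It vanishes on edges meeting $J\setminus\{j,k\}$, has no inflow at $j$, and has no outflow at $k$. If $I^{jk}_{ab}>0$, then $h_j/(h_j+h_k)$ is strictly larger at $a$ than at $b$, so the flow has no directed cycle. It is therefore a nonnegative combination of unit flows along bridges from $j$ to $k$.

The flow $G^i$ has source $i$ and is conserved elsewhere on $C$. It runs strictly downhill in $g_i$, so it has no directed cycle and no outflow at any vertex of $J$. It is therefore a nonnegative combination of unit flows along reversed chains, each running from $i$ to a member of $J$.

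Thus the vector-valued flow (10) is a sum over paths $\pi$, each carrying a constant vector $v_\pi$. For a bridge from $j$ to $k$, $v_\pi$ is a nonnegative multiple of $x_j-x_k$. For a reversed chain starting at $i$, it is a nonnegative multiple of $y_i$. Telescoping the first part of $\Phi$ along each path, and applying the triangle inequality to the second part, gives
$$\Phi(\lambda,w)\ge\sum_\pi\Big[v_\pi^\top\big(w_{\mathrm{start}(\pi)}-w_{\mathrm{end}(\pi)}\big)-\|v_\pi\|\,|\pi|\Big].\tag{11}$$

*Step 3: Choice of $w$.* Each bridge contributes a nonnegative term to (11), by (9) on $J$ and $D_{jk}\ge|\pi|$. For $i\in C$, choose $w_i=R_iy_i/\|y_i\|$, or $w_i=0$ if $y_i=0$. For a reversed chain from $i$ to $j$,
$$y_i^\top(w_i-w_j)\ge\|y_i\|(R_i-R_j)\ge\|y_i\|\,|\pi|.$$
Its term is nonnegative as well, so $\Phi(\lambda,w)\ge0$. ∎

We now define the filter. Under Assumption 1, fix $\tau>0$, let $\mathcal P=(1+\tau\frac{d}{dt})^q$, and put $w_i=\mathcal Px_i$. Explicitly,
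$$w_i=\begin{cases}x_i+\tau(A_i\mathbf x_i+B_iu_i),&q=1,\\ x_i+2\tau\dot x_i+\tau^2(A_i\mathbf x_i+B_iu_i),&q=2.\end{cases}$$
For a given state, $u_i\mapsto w_i$ is an affine bijection.

As in [1], the filter receives a corrupted nominal input $\bar u_a$. It may be any Borel function of time and the plant states of its level that grows at most linearly in those states, uniformly on bounded time intervals. This includes any additive attack satisfying Assumption 2. For $\ell=L,\dots,1$, level $\ell$ solves the QP
$$\min_{(u_a)_{a\in C_\ell}}\ \sum_{a\in C_\ell}\|u_a-\bar u_a\|^2\quad\text{subject to (9) for }a\in C_\ell,\ b\in F_\ell\setminus\{a\},\tag{12}$$
with the margins (2). If $C_L=\{N\}$ and a $q$ times continuously differentiable reference $c(t)$ is given, every level may also impose the convex constraints
$$\|w_a-\mathcal Pc\|\le R_a,\qquad a\in C_\ell.\tag{13}$$

**Theorem 2.** Let Assumption 1 hold, and write $h_{ij}=\|x_i-x_j\|-D_{ij}$.

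(a) Each program (12), with or without (13), is feasible at every state, for all higher-level inputs that satisfy their own constraints.

(b) The closed loop is prioritized, and all its solutions exist on $[0,\infty)$. Suppose that $h_{ij}(0)\ge0$ for all pairs and, if $q=2$, also $h_{ij}(0)+\tau\dot h_{ij}(0)\ge0$. Then $\|x_i(t)-x_j(t)\|\ge D_{ij}\ge d_{ij}$ for all $t\ge0$.

(c) With (13), $\|x_a(t)-c(t)\|$ is at most $R_a$ plus an exponentially decaying term independent of $\bar u$. If $c$ and its first $q$ derivatives are bounded, the inputs have a bound independent of $\bar u$.

***Proof:*** (a) With (13), take $w_N=\mathcal Pc$ and apply Lemma 3 with $o=\mathcal Pc$. Its hypotheses hold by (2) and (3).

Without (13), put $\bar D=\max D_{ij}$. Let $\operatorname{sgn}v=v/\|v\|$, with $\operatorname{sgn}0=0$. On the top level, take
$$w_a=\tfrac12\bar D\sum_{k\in C_L}\operatorname{sgn}(x_a-x_k).$$
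The map $\operatorname{sgn}$ is monotone, being a subgradient of the norm. Every $k$ therefore contributes a nonnegative amount to the left side of (9), and $k=a$ and $k=b$ together contribute $\bar D\|x_a-x_b\|$.

On a lower level, put $M=\max_{j\in F_{\ell+1}}\|w_j\|$. Apply Lemma 3 with $o=0$, radius $M$ on $F_{\ell+1}$, and radius $M+N\bar D$ on $C_\ell$.

(b) We argue downward through the levels. Suppose that the higher levels exist for all time, with locally bounded $w_j$ satisfying their constraints almost everywhere.

The feasible point found in (a) shows that the unique minimizer grows at most linearly in $z_\ell$, uniformly on bounded time intervals. The minimizer is measurable, being the limit of minimizers of quadratic penalty problems, which depend continuously on their data. Filippov solutions therefore exist on $[0,\infty)$.

For fixed $t$, the feasible set is convex and has closed graph in $z_\ell$. Hence every Filippov solution satisfies the constraints almost everywhere. This completes the induction.

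Now fix a pair, and put $p=x_i-x_j$ and $h=h_{ij}$. While $p\ne0$, let $e=p/\|p\|$. Then $\dot h=e^\top\dot p$ and, for $q=2$,
$$\ddot h=e^\top\ddot p+\frac{\|\dot p\|^2-(e^\top\dot p)^2}{\|p\|}\ge e^\top\ddot p.$$
So (9) gives $\mathcal Ph\ge e^\top(w_i-w_j)-D_{ij}\ge0$ almost everywhere.

A function $\varphi$ with $\varphi(0)\ge0$ and $\varphi+\tau\dot\varphi\ge0$ stays nonnegative. Applying this $q$ times yields $h\ge0$. In particular, $p$ never reaches zero.

(c) By (13), $\|\mathcal P(x_a-c)\|\le R_a$. The impulse response of $\mathcal P^{-1}$ is nonnegative with integral one, and its free response decays exponentially. This proves the first claim. If $\mathcal Pc$ is bounded, then so are $w_a$, $\mathbf x_a$ and $u_a$, with bounds that do not involve $\bar u$. ∎

**Remark 4.** Any smooth path on a compact interval with all $h_{ij}>0$ satisfies (9) strictly when traversed slowly enough, and the filter then leaves its input unchanged. Any pair can thus be brought arbitrarily close to distance $D_{ij}$ from arbitrarily separated starts. No constant in Theorem 1(a) can be increased.

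### C. Optimal containment under attacks on both layers

In (12) the attack precedes the filter. We now let it act directly on the actuators:
$$\dot x_i=A_ix_i+B_i(u_i+\gamma_i^{\mathrm a}).\tag{14}$$

Let $a_{ij}\ge0$ be the follower edge weights of $\mathscr G$, $\mathcal L$ their Laplacian, and $g_{ir}\ge0$ the leader pinning gains. Put $H_r=\mathcal L+\operatorname{diag}(g_{ir})$. For each leader $r$, follower $i$ runs the attacked observer
$$\dot\zeta_{ir}=\frac{t\,\xi_{ir}}{1-t^2\|\xi_{ir}\|^2}+\gamma_{ir}^{\mathrm{ol}},\qquad \xi_{ir}=\sum_{j\in\mathscr F}a_{ij}(\zeta_{jr}-\zeta_{ir})+g_{ir}(x_r-\zeta_{ir}).\tag{15}$$

**Lemma 4.** Under Assumptions 2 and 3, (15) has a unique locally Lipschitz solution on $[0,\infty)$ from any initial state. For $t>0$,
$$\|\zeta_{ir}(t)-x_r(t)\|\le\frac{\kappa}{t},\qquad \kappa=\frac{\sqrt N}{\min_r\sigma_{\min}(H_r)}.$$

***Proof:*** Fix $r$ and drop it from the notation. By Assumption 3, $H$ is a nonsingular M-matrix. Hence $PH+H^\top P\succ0$ for some $P=\operatorname{diag}(p_i)\succ0$ [20, Ch. 6]. Also,
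$$\xi=-(H\otimes I_n)(\zeta-\mathbf 1_N\otimes x_r).$$

Consider the maximal solution in the domain where all $t\|\xi_i\|<1$, which contains every state at $t=0$. Suppose that it ends at $t^*<\infty$, and fix $t_0\in(0,t^*)$. Let $\psi_i$ be the fraction in (15), and put
$$V=-\tfrac12\sum_ip_i\ln(1-t^2\|\xi_i\|^2).$$
On $[t_0,t^*)$, the signals $\xi$, $\dot x_r$ and $\gamma^{\mathrm{ol}}$ are bounded. So, for some $k_1,k_2>0$,
$$\dot V=\sum_ip_i\psi_i^\top(\xi_i+t\dot\xi_i)\le-k_1\|\psi\|^2+k_2\|\psi\|\le\frac{k_2^2}{4k_1}.$$
Thus $V$ is bounded and the solution stays in a compact subset of the domain, contradicting maximality. The estimate follows from $\|\xi\|\le\sqrt N/t$. ∎

Let $C_L=\{N\}$ and fix $\varepsilon>0$. Choose a smooth map $\chi$ with
$$\mu(X,\chi(X))\ge\nu(X)-\varepsilon/2\quad\text{for all }X.\tag{16}$$
Such a map exists. A maximizer of $\mu(Y,\cdot)$ satisfies this inequality for all $X$ within $\varepsilon/4$ of $Y$. By concavity, a smooth partition of unity combines these local choices. Follower $N$ broadcasts the center
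$$c(t)=\chi\big((\zeta_{Nr}(t))_{r\in\mathscr L}\big).$$

For $\delta>0$, put $s_0=\frac12\delta\min d_{ij}$. For $a\in C_\ell$ and $b\in F_\ell\setminus\{a\}$, define
$$\tilde D_{ab}=\tilde D_{ba}=(1+\ell\delta)D_{ab},\qquad \tilde R_a=(1+L\delta)R_a+2(L+1-\ell)s_0.$$
Take $\delta$ so small that all $\tilde D_{ab}\le D_{ab}+\varepsilon$ and $\tilde R_a\le R_a+\varepsilon/2$. The *slacks* of level $\ell$ are
$$s_{ab}=\|x_a-x_b\|-\tilde D_{ab},\qquad s_a=\tilde R_a+\frac1t-\|x_a-c\|,$$
with each pair counted once and $s_a=\infty$ at $t=0$.

Let $\phi(s)=[s_0-s]_+^3/s$ for $s>0$, with $\phi(\infty)=0$. Let $W_\ell$ be the sum of $\phi(s)$ over the slacks of level $\ell$. The control law is
$$u_a=-B_a^\top\nabla_{x_a}W_\ell,\qquad a\in C_\ell.\tag{17}$$
It uses only $c$ and the positions of followers of equal or higher level within distance $\tilde D_{ab}+s_0$. The term $\phi(s_a)$ vanishes near $x_a=c$, and locally near $t=0$. So (17) is continuous, and locally Lipschitz in the positions, wherever the slacks are positive.

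**Theorem 3.** Let Assumptions 1–3 hold with $q=1$, and let $C_L=\{N\}$. Suppose that $\|x_i(0)-x_j(0)\|>D_{ij}+\varepsilon$ for all pairs. Then the closed loop (14), (15), (17) has a unique solution on $[0,\infty)$. It satisfies $\|x_i(t)-x_j(t)\|>D_{ij}$ at all times and, for $t>0$,
$$\max_i\operatorname{dist}(x_i(t),\mathrm{Co}(X(t)))\le\Big[\rho-\nu(t)+\varepsilon+\frac{1+2\kappa}{t}\Big]_+.\tag{18}$$
Consequently, the optimal value in Definition 3 is
$$U^\star=\Big[\rho-\liminf_{t\to\infty}\nu(t)\Big]_+.\tag{19}$$
If $\liminf\nu>\rho$, then for small $\varepsilon$ all followers remain in the hull after a time independent of the attacks and of the follower and observer initial states.

***Proof:*** By Lemma 4, $c$ is locally Lipschitz. We show, downward through the levels, that level $\ell$ has a locally Lipschitz solution on $[0,\infty)$ with positive slacks. Assume this for the higher levels. Let $\nabla$ denote the gradient in the positions of $C_\ell$, and put $\Sigma=\sum|\phi'(s)|$, summed over the slacks of level $\ell$.

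*Step 1: The barrier terms cannot cancel.* Fix $t>0$ and a state with positive slacks. For $\ell<L$, apply Lemma 3 with $o=c$ and $w_j=x_j$ on $F_{\ell+1}$, using the following constants:

- margins $\tilde D_{jk}$ and radii $\tilde R_j+1/t$ on $F_{\ell+1}$;
- margins $\tilde D_{ab}+2s_0$ on pairs that meet $C_\ell$, and radii $\tilde R_a+1/t-2s_0$ on $C_\ell$.

The conditions on $w_j$ hold because the higher slacks are positive. On pairs that meet $C_\ell$, we have $\tilde D_{ab}+2s_0\le(1+(\ell+1)\delta)D_{ab}$. By (2), a bridge from $j$ to $k$ therefore has new length at most $(1+(\ell+1)\delta)D_{jk}\le\tilde D_{jk}$. By (3), a chain from $j$ to $a$ has new length at most
$$(1+L\delta)(R_a-R_j)\le\tilde R_a-2s_0-\tilde R_j.$$
So Lemma 3 supplies points $w_a$, $a\in C_\ell$. For $\ell=L$, take $w_N=c$.

Put $v_a=w_a-x_a$ on $C_\ell$. Along $v$, the derivative of $s_{ab}$ is at least
$$\tilde D_{ab}+2s_0-\|x_a-x_b\|=2s_0-s_{ab}.$$
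When $x_a\ne c$, the derivative of $s_a$ is at least
$$\|x_a-c\|-\|w_a-c\|\ge2s_0-s_a.$$
Since $\phi'\le0$, and $\phi'(s)=0$ for $s\ge s_0$, it follows that $-v^\top\nabla W_\ell\ge s_0\Sigma$. Also $\|v_a\|\le2(\tilde R_a+1/t)$. Hence, for each $t_0>0$, there is a $k_3>0$ such that
$$\|\nabla W_\ell\|\ge k_3\Sigma\qquad\text{for }t\ge t_0.\tag{20}$$

*Step 2: Global existence.* The slacks are positive initially. Suppose that the maximal solution with positive slacks ends at $t^*<\infty$, and fix $t_0\in(0,t^*)$.

On $[t_0,t^*)$ the positions are bounded, because $s_a>0$. The drift terms, the attacks, $\dot c$, $1/t^2$ and the higher-level velocities are also bounded there. By (20) and the invertibility of the $B_a$, there are $k_4,k_5>0$ with
$$\dot W_\ell\le-\sum_{a\in C_\ell}\|B_a^\top\nabla_{x_a}W_\ell\|^2+k_4\Sigma\le-k_5\Sigma^2+k_4\Sigma\le\frac{k_4^2}{4k_5}.$$
So $W_\ell$ is bounded, the slacks stay away from zero, and the solution extends past $t^*$. This contradiction completes the induction and proves the separation claim.

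*Step 3: Containment.* Lemma 4, (16) and the Lipschitz properties of $\mu$ and $\nu$ give
$$\mu(X(t),c(t))\ge\nu(t)-\varepsilon/2-2\kappa/t.$$
Since $s_a>0$, we also have $\|x_a-c\|<\rho+\varepsilon/2+1/t$. Together with (1), these inequalities give (18).

The closed loop is prioritized, and it is $\Lambda$-safe for $\Lambda>\max D_{ij}+\varepsilon$. As $\varepsilon$ is arbitrary, (18) gives "$\le$" in (19) and the last claim. Conversely, Theorem 1(b) shows that an achievable $U$ satisfies $U\ge\rho-\nu(T)$ for all large $T$. This gives "$\ge$". ∎

**Remark 5.** The law (17) needs exact measurements and unlimited actuation, since it must oppose attacks of unlimited size. The lower bound in (19) already holds with zero attack. In this model, the attacks therefore add nothing to the optimal error.

## IV. Numerical Examples

The values below come from (4), not from simulation. They use $d_s=0.3$, as in [1].

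| $N$ | Level sizes, lowest first | Largest margin | $\rho$ |
|---|---|---|---|
| 4 | sequential | 1.2 | 2.1 |
| 4 | 3, 1 | 0.3 | 0.9 |
| 10 | sequential | 76.8 | 153.3 |
| 10 | 3, 3, 3, 1 | 4.8 | 18.9 |
| 10 | 9, 1 | 0.3 | 2.7 |
| 20 | sequential | 78,643.2 | 157,286.1 |
| 20 | 19, 1 | 0.3 | 5.7 |

The four followers of [1] have invertible input matrices. By Theorem 2, their sequential filter is always feasible if it uses (9) with margins $0.3$, $0.6$ and $1.2$ in the programs of followers 1, 2 and 3. Their leaders move rigidly, so $\nu$ is constant. Under Assumption 3, the optimal error for this hierarchy is $[2.1-\nu]_+$.

The recursion also identifies the best ranking of agents of different sizes. Let $d_{ij}=\alpha_i+\alpha_j$ in the sequential hierarchy, where $\alpha_i>0$ is a body radius. For $i<j$, equations (2) and (3) give
$$D_{ij}=\alpha_i+\alpha_j+\sum_{p<i}2^{i-p}\alpha_p,\qquad \rho=\sum_{i<N}D_{i,i+1}=(2^{N-1}-1)\alpha_1+\sum_{p=2}^N2^{N-p}\alpha_p.$$
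The coefficients in $\rho$ do not increase with rank. By the rearrangement inequality, $\rho$ is minimized when smaller agents yield to larger ones.

## V. Conclusion

For fixed priorities and closed loops described by differential equations, one longest-path recursion determines how much room the followers need. Its margins are necessary for arbitrary dynamics, and they make a prioritized CBF-QP always feasible for fully actuated followers of order one or two. Under the hypotheses of Theorem 3, its radii give the optimal containment error under attacks of arbitrary growth. With a common safe distance, the required radius is exponential in $N$ for a strict ranking, and linear in $N$ when all followers below the top one cooperate. The corresponding limits for hybrid controllers and changing priorities are not determined here.

## References

[1] Y. Wang, M. Rajabinezhad, D. Panagou, and S. Zuo, "Certified resilient collision-free control framework for heterogeneous multi-agent systems against exponentially unbounded FDI attacks," arXiv:2501.00973, 2025.

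[2] M. Rajabinezhad and S. Zuo, "A unified framework for attack-resilient CLF-CBF quadratic programs for nonlinear control-affine systems," arXiv:2605.20144, 2026.

[3] L. Wang, A. D. Ames, and M. Egerstedt, "Safety barrier certificates for collisions-free multirobot systems," *IEEE Trans. Robot.*, vol. 33, 2017.

[4] M. Jankovic and M. Santillo, "Collision avoidance and liveness of multi-agent systems with CBF-based controllers," arXiv:2012.10261, 2020.

[5] C. K. Sah and J. Keshavan, "Exact feasibility certification and optimal responsibility allocation for multi-robot CBF safety filters," arXiv:2609.14935, 2026.

[6] M. Low, J. J. Aloor, V. M. Tuck, P. Nuzzo, and J. J. Choi, "Time-to-reach separation and safety filtering for safe, fair, and efficient multi-agent coordination," arXiv:2605.20625, 2026.

[7] M. Erdmann and T. Lozano-Pérez, "On multiple moving objects," *Algorithmica*, vol. 2, 1987.

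[8] M. Čáp, J. Vokřínek, and A. Kleiner, "Complete decentralized method for on-line multi-robot trajectory planning in well-formed infrastructures," in *Proc. ICAPS*, 2015.

[9] O. Arslan and D. E. Koditschek, "Sensor-based reactive navigation in unknown convex sphere worlds," *Int. J. Robot. Res.*, vol. 38, 2019.

[10] Y. Baryshnikov, P. Bubenik, and M. Kahle, "Min-type Morse theory for configuration spaces of hard spheres," *Int. Math. Res. Not.*, 2014, arXiv:1108.3061.

[11] L. Lamport, "Buridan's principle," *Found. Phys.*, vol. 42, 2012.

[12] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, 1962.

[13] H. Debrunner and P. Flor, "Ein Erweiterungssatz für monotone Mengen," *Arch. Math.*, vol. 15, 1964.

[14] P. Metzner, C. Schütte, and E. Vanden-Eijnden, "Transition path theory for Markov jump processes," *Multiscale Model. Simul.*, vol. 7, 2009.

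[15] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[16] C. P. Bechlioulis and G. A. Rovithakis, "Decentralized robust synchronization of unknown high order nonlinear multi-agent systems with prescribed transient and steady state performance," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[17] D. Panagou, D. M. Stipanović, and P. G. Voulgaris, "Distributed coordination control for multi-robot networks using Lyapunov-like barrier functions," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[18] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[19] V. Guillemin and A. Pollack, *Differential Topology*. Prentice-Hall, 1974.

[20] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
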